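# A Short Proof of the Reverse Search Bound for Parametric Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jones and Maciejowski showed that the full-dimensional critical regions of a parametric linear program can be listed in time linear in their number and in space independent of it. This paper gives a short, self-contained proof under their standing assumptions: the problem is primal non-degenerate, if necessary after lexicographic perturbation, and one such region is given. The proof works directly with reduced costs and rests on one main lemma. It needs no projected polytope, tangent cones, adjacency theory or redundancy elimination. It also lowers the number of parameter-space linear programs per region from quadratic to linear in the number of non-basic variables.

## I. INTRODUCTION

A model predictive controller with linear dynamics, polyhedral constraints and a 1- or ∞-norm cost is a piecewise affine function of the state, and can be computed in advance [2]. After dualisation, the task is to solve the parametric linear program (pLP)

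$$\min_\lambda\{c(x)^T\lambda \mid \lambda\in D\},\qquad D\triangleq\{\lambda \mid A\lambda=b,\ \lambda\ge 0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and the cost $c(x)=Ex+c_0$ depends on a parameter $x\in\mathbb R^d$. Solving it means listing its full-dimensional critical regions. Their number $N_r$ can be exponential in the size of the data.

Graph search methods (e.g., [3]–[5]) store the regions found so far. Jones and Maciejowski [1] removed this storage by applying the reverse search of Avis and Fukuda [6] to the graph of the polytope $E^TD$. For a lexicographically perturbed problem with $c_0=0$, and with a starting region given, they obtained space independent of $N_r$ and time

$$\mathcal O\big(N_r\,(e^2\,LP(d,e)+e\,LP(m,n))\big).\tag{2}$$

Here $e\triangleq n-m$, and $LP(v,w)$ is the cost of a linear program of dimension $v$ with at most $w$ constraints.

In this paper we prove the same result, with $e$ in place of $e^2$, without constructing that polytope or its graph. The idea is to fix the cost vector $q$ at a point of the starting region, and to group together the variables whose reduced costs are proportional as functions of $x$. Minimising $q$ over a suitable group leads from a region to its parent. Maximising $q$ over the same group leads back.

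Three ingredients come from earlier work. The traversal is reverse search [6]. Crossing to another region by a linear program over a face of $D$ is taken from [1, Theorem 5] and [4]. Choosing the parent by shooting a ray towards the root is Fukuda's rule for Minkowski sums [7], and it is the source of the saved factor $e$. The contribution here is the direct argument in Lemma 2, which uses no result from those papers.

Section II recalls reduced costs, and Section III uses them to represent regions. Section IV gives the algorithm and the main lemma. Section V proves the complexity theorem and compares the proof with earlier ones, and Section VI contains an example.

## NOTATION

For $S\subseteq\{1,\dots,n\}$, let $A_{*,S}$ be the matrix of columns of $A$ indexed by $S$, and let $D_S\triangleq\{\lambda\in D\mid \lambda_i=0\ \forall i\notin S\}$. A vector *vanishes on* $S$ if its entries indexed by $S$ are zero. To minimise a vector $q$ means to minimise $q^T\lambda$.

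## II. PRELIMINARIES

### A. Linear Programming

Let $\operatorname{rank}A=m<n$. A *basis* is a set $B$ of $m$ indices with $A_{*,B}$ invertible. Its *basic solution* $\lambda^B$ is the solution of $A\lambda=b$ supported in $B$, and $B$ is *feasible* if $\lambda^B\ge0$. If $S$ contains a feasible basis, then a linear function that is bounded below on $D_S$ is minimised at some feasible basis contained in $S$ [8]. We fix a deterministic solver that returns such a basis or reports unboundedness.

We assume *primal non-degeneracy*: $\lambda^B_i>0$ for every feasible basis $B$ and every $i\in B$.

*Remark 1:* As in [1], a degenerate problem is first perturbed by adding $(\epsilon,\epsilon^2,\dots,\epsilon^m)^T$ to $b$, and $N_r$ then refers to the perturbed problem. Each basic variable of each basis becomes a non-zero polynomial in $\epsilon$. It therefore has a fixed non-zero sign for all small $\epsilon>0$, which gives non-degeneracy. The algorithm below uses $b$ only inside the solver, where $\epsilon$ is treated symbolically.

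### B. Optimality Conditions

The *reduced cost* of a basis $B$ is the affine function

$$r^B(x)\triangleq c(x)-A^TA_{*,B}^{-T}\,c(x)_B .$$

Its value is the unique vector that vanishes on $B$ and differs from $c(x)$ by an element of the row space of $A$. This description immediately gives, for bases $B$ and $C$,

$$c(x)^T\lambda=c(x)^T\lambda^B+r^B(x)^T\lambda\qquad\forall\lambda\in D,\tag{3}$$

$$r^B(x)\text{ vanishes on }C\ \Longrightarrow\ r^C(x)=r^B(x).\tag{4}$$

For a feasible basis $B\subseteq S$ we have the usual optimality test:

$$B\text{ minimises }c(x)\text{ over }D_S\iff r^B_i(x)\ge0\quad\forall i\in S.\tag{5}$$

Sufficiency follows from (3). So does necessity, because non-degeneracy allows any one non-basic variable to be increased slightly while only the basic variables are adjusted.

### C. Parametric Linear Programming

The parameter ranges over a full-dimensional polyhedron $\mathcal X\subseteq\mathbb R^d$ given by $s\ge0$ non-trivial inequalities. The *critical region* of a feasible basis $B$ is the set of parameters at which it is optimal. By (5), this is

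$$\mathcal R_B=\{x\in\mathcal X\mid r^B(x)\ge0\}.$$

We do not require $D$ to be bounded, $E$ to have full rank, or the optimum to be finite throughout $\mathcal X$. If $\mathcal X$ is the set of all parameters with a finite optimum, then replacing it by $\mathbb R^d$ changes no region, so one may take $s=0$.

As in [1], the input includes a feasible basis $B_0$ whose region is full-dimensional.

## III. REGIONS AS REDUCED COSTS

Several bases can have the same region, for instance when a column and its cost are duplicated. The reduced cost of a full-dimensional region, however, is unique.

**Lemma 1:** *If $B$ and $C$ are feasible bases and $\mathcal R_B\cap\mathcal R_C$ has non-empty interior, then $r^B=r^C$.*

*Proof:* At a common point $x$ both bases are optimal, so (3) gives $r^B(x)^T\lambda^C=0$. Since $r^B(x)\ge0$ and $\lambda^C$ is positive on $C$, the vector $r^B(x)$ vanishes on $C$. By (4), the two affine functions agree on an open set, and hence everywhere. ■

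Call $r=r^B$ a *cell* if $B$ is feasible and $\mathcal R_B$ is full-dimensional. By Lemma 1, cells correspond one-to-one to full-dimensional critical regions. Write

$$I(r)\triangleq\{i\mid r_i\text{ is not identically zero}\},$$

and note that $|I(r)|\le e$.

One linear program decides whether the reduced cost $r$ of a feasible basis is a cell. List the inequalities of $\mathcal X$ and the inequalities $r_i(x)\ge 0$, $i\in I(r)$, in the form $\alpha_l^Tx+\beta_l\ge0$. They can all be satisfied strictly if and only if the system

$$\alpha_l^Tu+\beta_l t\ge1\quad\forall l,\qquad t\ge1\tag{6}$$

is feasible. In that case a deterministic solver yields a point $p(r)\triangleq u/t$ that depends only on $r$. It lies in the interior of the region, and $r_i(p(r))>0$ for all $i\in I(r)$.

## IV. REVERSE SEARCH

Define the root cell, a point in its region and the cost at that point by

$$r^0\triangleq r^{B_0},\qquad x_0\triangleq p(r^0),\qquad q\triangleq c(x_0).$$

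The *height* of a cell $r=r^B$ is $q^T\lambda^B$. By (3) it equals $q^T\lambda-r(x_0)^T\lambda$ for any $\lambda\in D$, so it depends only on $r$. For $j\in I(r)$ put

$$S(r,j)\triangleq\{i\mid r_i\text{ is a scalar multiple of }r_j\}.$$

Zero multiples are allowed, so $S(r,j)\supseteq B$.

### A. Functions down(·,·) and up(·)

For a cell $r$ and $k\in I(r)$, the function $\operatorname{down}(r,k)$ returns a basis that **maximises** $q$ over $D_{S(r,k)}$. It fails if this problem is unbounded.

For a cell $r\ne r^0$, the function $\operatorname{up}(r)$ is computed as follows.

1. Put $p=p(r)$, and $g_i=r_i/r_i(p)$ for $i\in I(r)$.
2. Choose $j\in I(r)$ for which $(g_j(x_0),\nabla g_j)$ is lexicographically least, and put $S=S(r,j)$. Tied indices give the same $S$.
3. Find a basis that **minimises** $q$ over $D_S$, and let $r'$ be its reduced cost.
4. Return $(r',k)$, where $k$ is the least element of $S\cap I(r')$.

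**Lemma 2:** *For every cell $r\ne r^0$, the pair $(r',k)=\operatorname{up}(r)$ is well defined, $r'$ is a cell of smaller height than $r$, and $\operatorname{down}(r',k)$ returns a basis with reduced cost $r$.*

*Proof:* Let $r=r^B$. Some entry of $r(x_0)$ is negative. Otherwise the full-dimensional convex set $\mathcal R_B$ would contain the interior point $x_0$ of $\mathcal R_{B_0}$, and Lemma 1 would give $r=r^0$. Hence $j$ exists, and $h\triangleq g_j$ satisfies $h(x_0)<0$ and $h(p)=1$. Let $H$ be the hyperplane $\{x\mid h(x)=0\}$.

*(a) There is a point $z\in H\cap\operatorname{int}\mathcal X$ with $r_i(z)>0$ for all $i\notin S$.*

Put $y=x_0+(\delta,\delta^2,\dots,\delta^d)^T$. For $i\notin S$ we have $g_i\neq h$, so by the choice of $j$, the difference $g_i(y)-h(y)$ is a polynomial in $\delta$ whose lowest non-zero coefficient is positive. Fix $\delta>0$ so small that these differences are positive, $h(y)<0$ and $y\in\operatorname{int}\mathcal X$. Let $z$ be the point where the segment from $p$ to $y$ meets $H$. For $i\notin S$, the affine function $g_i-h$ is zero at $p$ and positive at $y$. Thus $g_i(z)>h(z)=0$.

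*(b) Over $D_S$, minimising $c(x)$ is the same as minimising $q$ if $h(x)<0$, and the same as maximising $q$ if $h(x)>0$.*

Write $r_i=w_ih$ for $i\in S$. By (3),

$$c(x)^T\lambda=c(x)^T\lambda^B+h(x)\sum_{i\in S}w_i\lambda_i\qquad\forall\lambda\in D_S.$$

The claim follows because $q=c(x_0)$ and $h(x_0)<0$.

Taking $x=p$ shows that $B$ maximises $q$ over $D_S$. By (5) it does not minimise $q$ there, since $r_j(x_0)<0$. A minimising basis exists because $q$ is bounded below on $D$, where $B_0$ minimises it. So $r'$ is defined, and its basis has a strictly smaller $q$-value than $B$.

*(c) The function $r'$ is a cell, and every basis maximising $q$ over $D_S$ has reduced cost $r$.*

Let $C\subseteq S$ be any feasible basis. For $x\in H$ the vector $r(x)$ vanishes on $S$, so (4) gives

$$r^C=r\quad\text{on }H.\tag{7}$$

By (a), there is an open ball $U\subseteq\mathcal X$ centred at $z$ on which $r^C_i>0$ for all $i\notin S$ and all of the finitely many such $C$. The entries with $i\in S$ are controlled by (b) and (5), and we obtain

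$$
\begin{aligned}
C\text{ minimises }q\text{ over }D_S&\ \Longrightarrow\ \mathcal R_C\supseteq U\cap\{h<0\},\\
C\text{ maximises }q\text{ over }D_S&\ \Longrightarrow\ \mathcal R_C\supseteq U\cap\{h>0\}.
\end{aligned}
$$

The first line shows that $r'$ is a cell. The second applies to $B$ and to every other maximising basis, so Lemma 1 gives the rest of the claim.

*(d) The index $k$ exists, and $S(r',k)=S$.*

By (7) and (a), $r'_i$ vanishes on $H$, that is, it is a multiple of $h$, exactly when $i\in S$. These multiples are not all zero, since otherwise (3) would make $q$ constant on $D_S$, contrary to (b). So $k$ exists, $r'_k$ is a non-zero multiple of $h$, and $S(r',k)=S$.

Therefore $\operatorname{down}(r',k)$ maximises $q$ over $D_S$, and by (c) it returns a basis with reduced cost $r$. ■

### B. The Algorithm

**Algorithm 1** Enumeration of full-dimensional critical regions

**Input:** pLP (1) and the basis $B_0$.
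**Output:** One basis for each full-dimensional critical region.

1. Compute $r^0$, $x_0$ and $q$. Report $B_0$ and set $(r,k)\leftarrow(r^0,0)$.
2. If $I(r)$ has no element larger than $k$, go to Step 4. Otherwise replace $k$ by the least such element.
3. If $\operatorname{down}(r,k)$ returns a basis $B$ such that $r^B$ is a cell other than $r^0$ and $\operatorname{up}(r^B)=(r,k)$, then report $B$ and set $(r,k)\leftarrow(r^B,0)$. In either case go to Step 2.
4. If $r=r^0$, stop. Otherwise set $(r,k)\leftarrow\operatorname{up}(r)$ and go to Step 2.

## V. COMPLEXITY

### A. Time and Space Complexity

Following [1], we measure time by the linear programs solved. The remaining work is $\mathcal O(m^3+mnd)$ arithmetic operations per linear program, spent forming and comparing reduced costs.

**Theorem 1:** *Let pLP (1) be primal non-degenerate, and let a feasible basis with a full-dimensional critical region be given. Algorithm 1 reports exactly one basis for each of the $N_r$ full-dimensional critical regions, in time*

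$$\mathcal O\big(N_r\,e\,(LP(d+1,\,e+s+1)+LP(m,n))\big).$$

*If $c_0=0$ and $s=0$, the time is*

$$\mathcal O\big(N_r\,e\,(LP(d,e)+LP(m,n))\big).\tag{8}$$

*Apart from the input and the workspace for one linear program, the algorithm stores $\mathcal O(m^2+nd)$ numbers, independently of $N_r$.*

*Proof:* When $\operatorname{up}(r)=(r',k)$, call $r$ a child of $r'$ with label $k$. By Lemma 2, the height drops strictly from child to parent. There are finitely many cells, so they form a tree rooted at $r^0$.

Also by Lemma 2, a child of $r$ with label $k$ is the reduced cost of the basis $\operatorname{down}(r,k)$. Hence siblings have distinct labels, and the test in Step 3 succeeds exactly when $r$ has a child with label $k$. Step 4 returns to the parent with $k$ equal to the label just explored. The algorithm is therefore a depth-first traversal of the tree, and it reports each cell once.

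Step 3 is executed at most $e$ times per cell. Each execution solves at most one system (6) and two linear programs over faces of $D$. Step 4 adds one of each kind per non-root cell, and Step 1 adds one system (6). The totals are at most $(e+1)N_r$ and $(2e+1)N_r$, respectively.

System (6) has $d+1$ variables and at most $e+s+1$ constraints. If $c_0=0$ and $s=0$, then every $\beta_l$ is zero and $t$ can be fixed at one, which gives (8).

Finally, the algorithm holds only a fixed number of reduced costs, index sets and points, together with one factorised basis matrix. ■

### B. Comparison to Existing Approaches

Bound (8) implies (2). When each region has a single basis, as is taken to be the case in [1], the two algorithms list the same bases, although along different trees. An affine offset is handled in [1] by adding one parameter, which matches the dimension $d+1$ in Theorem 1.

The proof in [1] proceeds through the following stages:

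- it imports a uniqueness and partition theorem from [4];
- it homogenises the cost;
- it identifies regions with vertices of $E^TD$ by means of normal cones;
- it describes the tangent cones of $E^TD$ and extracts their extreme rays by redundancy elimination;
- it lifts each edge of $E^TD$ to a face of $D$;
- it runs the simplex method on $E^TD$ with a generic objective.

Related reverse searches for Minkowski sums [7], Gröbner fans [9] and polytopes given by oracles [10] likewise work on the graph of a polytope or fan, and need a procedure that identifies its edges.

Here, Lemma 1 replaces the first stage and Lemma 2 replaces all the others. The function $\operatorname{down}$ is tried on every index, whether or not that index defines a facet, and the test in Step 3 discards unwanted results. It is therefore never necessary to characterise or recognise adjacent regions. The only statement required is that a child can be recovered from its parent. That follows from (7), which says that all bases inside $S$ have the same reduced cost on $H$.

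## VI. EXAMPLE

Let $D=\{\lambda\in\mathbb R^4\mid \sum_i\lambda_i=1,\ \lambda\ge0\}$, $\mathcal X=\mathbb R^2$ and

$$c(x)=(0,\ 1-x_1,\ 2-2x_1,\ 1-x_2)^T.$$

Take $B_0=\{1\}$ and suppose that $x_0=0$, so that $r^0=c$ and $q=(0,1,2,1)^T$.

For $k=2$ we have $S(r^0,2)=\{1,2,3\}$. Maximising $q$ gives the basis $\{3\}$, with

$$r=(2x_1-2,\ x_1-1,\ 0,\ 2x_1-x_2-1)^T.$$

If $p(r)=(2,0)^T$, then $g_1(x_0)=g_2(x_0)=-1$ and $g_4(x_0)=-1/3$. Thus $S=\{1,2,3\}$ again, $\operatorname{up}(r)=(r^0,2)$, and $\{3\}$ is reported.

The index $k=3$ produces the same candidate, which is rejected because its label is $2$. The index $k=4$ produces the remaining region, that of $\{4\}$. The basis $\{2\}$, whose region is only a half-line, is never visited.

## REFERENCES

[1] C. N. Jones and J. M. Maciejowski, "Reverse search for parametric linear programming," in *Proc. 45th IEEE Conference on Decision and Control*, 2006.

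[2] A. Bemporad, F. Borrelli, and M. Morari, "Model predictive control based on linear programming – the explicit solution," *IEEE Transactions on Automatic Control*, vol. 47, no. 12, pp. 1974–1985, 2002.

[3] F. Borrelli, A. Bemporad, and M. Morari, "Geometric algorithm for multiparametric linear programming," *Journal of Optimization Theory and Applications*, vol. 118, no. 3, pp. 515–540, 2003.

[4] C. N. Jones, E. C. Kerrigan, and J. M. Maciejowski, "Lexicographic perturbation for multiparametric linear programming with applications to control," *Automatica*, vol. 43, no. 10, pp. 1808–1816, 2007.

[5] S. Columbano, K. Fukuda, and C. N. Jones, "An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices," arXiv:0807.2318, 2008.

[6] D. Avis and K. Fukuda, "Reverse search for enumeration," *Discrete Applied Mathematics*, vol. 65, pp. 21–46, 1996.

[7] K. Fukuda, "From the zonotope construction to the Minkowski addition of convex polytopes," *Journal of Symbolic Computation*, vol. 38, no. 4, pp. 1261–1272, 2004.

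[8] D. Bertsimas and J. N. Tsitsiklis, *Introduction to Linear Optimization*. Athena Scientific, 1997.

[9] K. Fukuda, A. N. Jensen, and R. R. Thomas, "Computing Gröbner fans," *Mathematics of Computation*, vol. 76, pp. 2189–2212, 2007.

[10] I. Z. Emiris, V. Fisikopoulos, and B. Gärtner, "Efficient edge-skeleton computation for polytopes defined by oracles," arXiv:1412.3987, 2014.
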